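# Sharp rates for the Moran particle approximation of Feynman–Kac formulae with unbounded fitness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the continuous time Moran scheme of Del Moral and Miclo for an arbitrary càdlàg Markov mutation and a nonnegative fitness, possibly unbounded or singular. Assuming only that the Feynman–Kac formula is finite, we show that the error at a fixed time is dominated in $\mathbb L^p$, $1<p<\infty$, by that of an average of independent branching trees, with a constant depending on $p$ alone. Consequently the scheme is consistent, and it converges at rate $N^{-1/2}$ if and only if an explicit variance is finite. For bounded test functions we obtain the exact convergence exponent in all cases. If moreover the semigroup is bounded over unit time intervals and the normalized flow forgets its initial condition at a uniform, summable rate, Gaussian concentration holds uniformly in time. This covers Coulomb singularities on compact three-dimensional manifolds.

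*Keywords:* Moran processes; Feynman–Kac formulae; Unbounded fitness; Branching processes; Quantitative weak propagation of chaos

## 1. Introduction

### 1.1. Motivations

A Feynman–Kac formula makes sense as soon as an exponential weight is integrable. The particle methods which compute it are understood under much stronger conditions. Del Moral and Miclo (2000) introduced a scheme in which $N$ particles move independently and reproduce at a rate $U$, the fitness. They bounded its $\mathbb L^1$ error on $[0,T]$ by $C_T|||f|||/\sqrt N$. They assumed that $U$ is bounded, and that $U$, the test function $f$ and the mutation semigroup satisfy regularity conditions involving a carré du champ.

Later work relaxed the regularity conditions and identified the fluctuations (Del Moral and Miclo, 2003, 2007). Under stability assumptions the bound was made uniform in time (Rousset, 2006; Cloez and Corujo, 2022) and upgraded to exponential concentration (Journel and Rousset, 2024). All these papers keep the birth rate bounded.

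Singular potentials have been treated when they act by killing (Villemonais, 2014; Cérou et al., 2020). In discrete time, Del Moral et al. (2026) obtain time-uniform bounds for unbounded confining potentials, whose weights are bounded from above. Unbounded weights are handled in discrete time under moment conditions, by induction on the selection steps (Chopin, 2004; Douc and Moulines, 2008; Mbalawata and Särkkä, 2014). That induction is not available here, since the number of selections is random and grows with $N$.

The closest work is Cox et al. (2022). They view Moran systems as branching processes with uniform removals, and prove an $\mathbb L^2$ bound whose constant is exponential in the supremum of the birth rate. On numerical evidence, they conjecture that their results extend to unbounded birth rates. Their model also allows deaths and a varying population size, which we do not consider.

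Our aim is to find exactly when the estimate of Del Moral and Miclo holds, and what replaces it otherwise. We realize the particle system inside a forest of independent trees, and reveal the forest one individual at a time. The error then obeys a scalar autoregression. A pathwise inequality on the binary tree shows that the noise due to removals is dominated by the fluctuations of the forest itself. No generator is used.

Section 2 gives the hypotheses and the estimates on a single tree. Section 3 constructs the particle system, and Section 4 proves the convergence results. Section 5 contains examples, two of which show a transition in the speed of convergence.

### 1.2. Description of the model and statement of the results

Let $X$ be a time-inhomogeneous Markov process on a Polish space $E$, with initial law $\eta_0$, and let $U:\mathbb R_+\times E\to\mathbb R_+$ be Borel. Put $A_t=\int_0^tU_s(X_s)\,ds$ and
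$$
\gamma_t(f)=\mathbb E[f(X_t)e^{A_t}],\qquad \eta_t(f)=\frac{\gamma_t(f)}{\gamma_t(1)},\qquad Q_{s,t}f(x)=\mathbb E_{s,x}\big[f(X_t)e^{\int_s^tU_r(X_r)dr}\big].
$$

The $N$ particles $\xi^1,\dots,\xi^N$ start independently with law $\eta_0$ and move as independent copies of $X$. Particle $j$ reproduces at rate $U_t(\xi^j_t)$. An index $I$ is then drawn uniformly in $\{1,\dots,N\}$, and particle $I$ jumps to $\xi^j_t$. We write $\eta^N_t$ for the empirical measure.

Fix $T>0$ and a Borel function $f$. Set
$$
\bar f=f-\eta_T(f),\qquad g_s=Q_{s,T}\bar f,\qquad \Delta_N=\eta^N_T(f)-\eta_T(f),
$$
$$
\sigma_T^2(f)=\eta_T(\bar f^2)+\frac{2}{\gamma_T(1)^2}\int_0^T\gamma_s(1)\,\gamma_s(U_sg_s^2)\,ds\ \in[0,\infty].
$$
For bounded $U$ and $f$ this is the known asymptotic variance (see Cloez and Corujo, 2022, Theorem 1.8). Finally, consider the branching process started from one individual with law $\eta_0$, whose members move as $X$ and split in two at rate $U$. Let $Z_t(\varphi)$ be the sum of $\varphi$ over its population at time $t$.

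**Theorem 1.1.** *Assume that $X$ satisfies the standing hypothesis* (H1) *of Section 2 and that $\gamma_T(1+|f|)<\infty$.*

(i) *The particle system does not explode on $[0,T]$, and $\Delta_N\to0$ in probability.*

(ii) *For every $N\ge1$,*
$$
\|\Delta_N\|_2\le\frac{\sqrt3\,\gamma_T(1)\,\sigma_T(f)}{\sqrt N}. \tag{1}
$$

(iii) *Whether $\sigma_T(f)$ is finite or not,*
$$
\lim_{N\to\infty}\sqrt N\,\mathbb E|\Delta_N|=\sqrt{2/\pi}\;\sigma_T(f).
$$

(iv) *If $f$ is bounded and $p_*=\sup\{p\in[1,2]:\mathbb E|Z_T(\bar f)|^p<\infty\}$, then*
$$
\sup\{\alpha\in[0,\tfrac12]:\ \mathbb E|\Delta_N|=O(N^{-\alpha})\}=1-1/p_*.
$$

Thus the rate $N^{-1/2}$ holds if and only if $\sigma_T(f)<\infty$. Inequality (1) is optimal up to a numerical constant, including the factor $\gamma_T(1)$ (Section 5.1). The proof also gives, for bounded $f$,
$$
\sup_{t\le T}\|\eta^N_t(f)-\eta_t(f)\|_2\le \operatorname{osc}(f)\sqrt{\frac{6\,\mathbb E[e^{2A_T}]}{N}}, \tag{2}
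$$
which already contains Theorem 1.1 of Del Moral and Miclo (2000).

These constants depend on $T$. Under two further assumptions, which still allow singular fitness functions, this dependence disappears.

**Theorem 1.2.** *Assume* (H1), *together with the bound* (H3) *and the forgetting condition* (H4) *of Section 2. There is $c>0$, depending only on the constants $B$ and $\beta$ in these conditions, such that for all $N\ge1$, $\varepsilon>0$ and Borel $f$ with $\operatorname{osc}(f)\le1$,*
$$
\sup_{t\ge0}\mathbb P\big(|\eta^N_t(f)-\eta_t(f)|>\varepsilon\big)\le2e^{-cN\varepsilon^2}.
$$

Journel and Rousset (2024) prove such an inequality for bounded potentials under gradient estimates on the semigroup. Their class of selection rules differs from ours and includes the Fleming–Viot rule.

## 2. Hypotheses and preliminary results

The first hypothesis is in force throughout.

(H1) *$X$ has càdlàg paths, its laws $\mathbb P_{s,x}$ are measurable in $(s,x)$, and it has the Markov property at deterministic times.*

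The second says that $\eta_T(f)$ is defined. It is assumed until the end of Section 4.3.

(H2) $\gamma_T(1+|f|)<\infty$.

The last two serve only for Theorem 1.2. Write $\Phi_{s,t}(\mu)=\mu Q_{s,t}/\mu Q_{s,t}(1)$ and $\|\mu-\nu\|_{\rm tv}=\sup_F|\mu(F)-\nu(F)|$.

(H3) $B=\sup_{s,x}Q_{s,s+1}1(x)<\infty$.

(H4) *$\beta=\sum_{m\ge0}\beta_m<\infty$, where $\beta_m=\sup_{s,\mu,\nu}\|\Phi_{s,s+m}(\mu)-\Phi_{s,s+m}(\nu)\|_{\rm tv}$.*

We recall the classical inequalities that we use. For a discrete time martingale $M$, let $M^*=\sup_k|M_k|$ and let $[M]$ be the sum of its squared increments, the initial value being counted as one.

- For $r>0$, both $r\,\mathbb P(M^*>r)$ and $r\,\mathbb P([M]^{1/2}>r)$ are at most $3\sup_k\|M_k\|_1$. For $1<p<\infty$, the quantities $\|M^*\|_p$, $\|[M]^{1/2}\|_p$ and $\sup_k\|M_k\|_p$ are equivalent up to constants depending on $p$ (Doob; Burkholder, 1973).
- For $1\le p\le2$, $\mathbb E|M_k|^p$ is at most twice the sum of the $p$th absolute moments of the increments (von Bahr and Esseen, 1965).
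- For $1<p<\infty$, any filtration $(\mathcal F_k)$ and any integrable $\ell_k$, we have $\|(\sum_k\mathbb E[\ell_k|\mathcal F_{k-1}]^2)^{1/2}\|_p\le C_p\|(\sum_k\ell_k^2)^{1/2}\|_p$ (Stein, 1970).

Let us describe the branching tree on $[0,T]$. Individuals are labelled by binary words $u$, with length $|u|$ and parent $u^-$. The root $\emptyset$ is born at time $0$ with law $\eta_0$. An individual born at time $b_u$ at $x_u$ follows a path $X^u$ with law $\mathbb P_{b_u,x_u}$. Let $e_u$ be the first time $t\le T$ at which $\int_{b_u}^tU_s(X^u_s)ds$ reaches an independent standard exponential variable.

If this time exists, $u$ is *internal*, and two children are born at $(e_u,X^u_{e_u})$. Otherwise $u$ is a *leaf* and $e_u=\infty$. We say that $u$ is *alive* at $t$ if $b_u\le t<e_u$. The *data* of $u$ are $e_u$ and its path up to $e_u\wedge T$. Sums over $u$ run over existing individuals.

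The first lemma is the classical many-to-one formula. We include the proof because $U$ is not locally bounded.

**Lemma 2.1.** *For $t\le T$ and nonnegative Borel functions $\varphi$ and $\psi$,*
$$
\mathbb EZ_t(\varphi)=\gamma_t(\varphi),\qquad \mathbb E\sum_{u\text{ internal}}\psi_{e_u}(X^u_{e_u})=\int_0^T\gamma_s(U_s\psi_s)\,ds .
$$
*In particular the mean number of internal individuals is $\gamma_T(1)-1$, and the tree is finite. The splitting times in a family of independent trees are a.s. distinct.*

**Proof.** We claim that for $|u|=n$,
$$
\mathbb E[\varphi(X^u_t);\,u\text{ alive at }t]=\mathbb E\Big[\varphi(X_t)e^{-A_t}\frac{A_t^n}{n!}\Big],
$$
$$
\mathbb E[\psi_{e_u}(X^u_{e_u});\,u\text{ internal}]=\int_0^T\mathbb E\Big[(U_s\psi_s)(X_s)e^{-A_s}\frac{A_s^n}{n!}\Big]ds .
$$
This holds for $n=0$, since $A_T<\infty$ a.s.

The second identity at rank $n$ gives the law of the birth point of a child. By the Markov property, $U$ is then a.s. integrable along the child's path up to time $T$. Given that path, the child's splitting time therefore has the usual density. Both identities at rank $n+1$ follow from the Markov property, Fubini's theorem and $\int_0^tU_r(X_r)A_r^n\,dr=A_t^{n+1}/(n+1)$.

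Summing over the $2^n$ words and over $n$ proves the two formulae. Ties are excluded by the existence of the conditional densities. □

The lemma also applies to a tree started from any $(s,x)$ with $Q_{s,T}1(x)<\infty$. Let $\gamma_T(|\varphi|)<\infty$. Since $\gamma_sQ_{s,T}=\gamma_T$, the function $Q_{s,T}(1+|\varphi|)$ is a.s. finite at every birth point. Define
$$
y_u=\begin{cases}\varphi(X^u_T)&u\text{ a leaf},\\ 2\,Q_{e_u,T}\varphi(X^u_{e_u})&u\text{ internal},\end{cases}
\qquad d_u=y_u-\tfrac12y_{u^-},\qquad d_\emptyset=y_\emptyset. \tag{3}
$$
So $y_u$ is the conditional mean, given the data of $u$ and its ancestors, of the sum of $\varphi$ over the leaves descending from $u$. For $u\neq\emptyset$, the variable $d_u$ is centered given all the data outside the subtree of $u$. Moreover $\mathbb Ed_\emptyset=\gamma_T(\varphi)$. Put
$$
v_T(\varphi)=\gamma_T(\varphi^2)+2\int_0^T\gamma_s\big(U_s(Q_{s,T}\varphi)^2\big)ds .
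$$

**Lemma 2.2.** (a) *If a set $\mathcal V$ of individuals, from finitely many trees, contains the ancestors of its elements, then pathwise*
$$
\Big(\sum_{u\in\mathcal V}y_u^2\Big)^{1/2}\le(2+\sqrt2)\Big(\sum_{u\in\mathcal V}d_u^2\Big)^{1/2}.
$$
(b) *We have $\mathbb EZ_T(\varphi)^2=\mathbb E\sum_ud_u^2=v_T(\varphi)$ in $[0,\infty]$, and $\mathbb E\sum_uy_u^2\le2\,\mathbb E\sum_ud_u^2$.*

(c) *For $1\le p\le2$,*
$$
\mathbb E|Z_T(\varphi)|^p\le32\Big[\gamma_T(|\varphi|^p)+\int_0^T\gamma_s(U_s|Q_{s,T}\varphi|^p)ds\Big].
$$

**Proof.** (a) Each individual has at most two children, so $\sum_{\mathcal V}(y_{u^-}/2)^2\le\frac12\sum_{\mathcal V}y_u^2$, the first sum omitting the roots. The triangle inequality gives $\|y\|\le\|d\|+\|y\|/\sqrt2$ in $\ell^2(\mathcal V)$, and $\mathcal V$ is finite.

(b) We have $Z_T(\varphi)=\sum_ud_u$. If the words are listed by increasing length, the partial sums are conditional expectations of $Z_T(\varphi)$. Hence $\mathbb EZ_T(\varphi)^2=\mathbb E\sum d_u^2$. By (a) and (3), $\mathbb E\sum d_u^2$ and $\mathbb E\sum y_u^2$ are finite together. When they are, the orthogonality of $d_u$ and $y_{u^-}$ gives
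$$
\mathbb E\sum_ud_u^2=\mathbb E\sum_{\text{leaves}}y_u^2+\tfrac12\,\mathbb E\sum_{\text{internal}}y_u^2 . \tag{4}
$$
By Lemma 2.1 the right-hand side is $v_T(\varphi)$.

(c) Use the von Bahr–Esseen inequality, the bound $\mathbb E|d_u|^p\le2^p\mathbb E|y_u|^p$ and Lemma 2.1. □

From now on $y$ and $d$ correspond to $\varphi=\bar f$, so that $d_\emptyset$ is centered too. Since $1\le\gamma_s(1)\le\gamma_T(1)$,
$$
\gamma_T(1)\,\sigma^2_T(f)\le v_T(\bar f)\le\gamma_T(1)^2\sigma_T^2(f). \tag{5}
$$

## 3. The interacting particle system as a pruned forest

Take $N$ independent trees, with population sums $Z^1,\dots,Z^N$, and put their roots in $N$ slots. The $k$th *event* takes place at the earliest splitting time $\tau_k$ among the current occupants. Suppose that the splitting individual $u_k$ is in slot $j$. We draw a uniform index $I_k$ and toss a fair coin, independently of everything else.

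- The child of $u_k$ designated by the coin takes slot $j$.
- If $I_k\ne j$, the other child takes slot $I_k$, whose occupant is removed.
- If $I_k=j$, the other child is discarded, and the event is called *void*.

Let $\mathcal A_t$ be the set of occupants at time $t$ and $K_t$ the number of events up to $t$. Put $K=K_T$, and let $J$ be the number of void events.

The positions of the occupants form the Moran system. Indeed, after an event the individuals not involved continue as independent $X$-motions with fresh exponential clocks. This uses lack of memory and the Markov property at fixed times only, because given the paths the event time has a density which depends on their past alone. Since $K$ is at most the number of internal individuals, there is no explosion.

We write
$$
\rho=1-\frac1N,\qquad \bar Z_N=\frac1N\sum_{i=1}^NZ^i_T(\bar f).
$$
Let $G_N$ be the event that the forest has at most $N\gamma_T(1)$ internal individuals. By Lemma 2.1 and the law of large numbers, $\mathbb P(G_N)\to1$. On $G_N$, for $N\ge2$,
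$$
K\le N\gamma_T(1),\qquad \rho^{-K}\le4^{\gamma_T(1)}. \tag{6}
$$

We use this construction in two ways. In the first, the forest is revealed gradually. We read the data of the roots, one after the other. At each event we reveal the two draws, and then read, one at a time, the data of the children which enter a slot. Let $\mathcal F_k$ be the information available once event $k$ has been processed. Then $\{K\ge k\}$ and $u_k$ are $\mathcal F_{k-1}$-measurable. All processes are frozen after step $K$.

Let $\mathcal V$ be the set of individuals that are read, and $Y^2=\sum_{\mathcal V}y_u^2$. The next individual to be read is determined by the past, and its subtree is still unexplored. Hence the running sum $M$ of the $d_u$ that have been read is the martingale of conditional expectations of $N\bar Z_N$. We denote by $M_k$ its value after event $k$. The quantities $M^*$ and $[M]=\sum_{\mathcal V}d_u^2$ refer to the finer, one-individual steps.

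Let $S_k$ be the sum of the $y_u$ over the occupants after event $k$. The final occupants are leaves, so
$$
S_K=N\Delta_N .
$$
Define the *loss* $\ell_k$ as the value $y_u$ of the removed occupant, or as $y_{u_k}/2$ if the event is void. By (3),
$$
S_0=M_0,\qquad S_k=S_{k-1}-\ell_k+M_k-M_{k-1},
$$
$$
\bar\ell_k:=\mathbb E[\ell_k|\mathcal F_{k-1}]=\frac{S_{k-1}-y_{u_k}/2}{N}\quad\text{on }\{K\ge k\}. \tag{7}
$$
Each individual is either removed, or splits, or stays until time $T$. It thus gives rise to at most one loss, and $\sum_k\ell_k^2\le Y^2$.

**Lemma 3.1.** *Let $R_k=\sum_{j\le k}(\ell_j-\bar\ell_j)$ and $D=M-R$. For $k\le K$,*
$$
S_k=D_k-(1-\rho)\sum_{j<k}\rho^{k-1-j}D_j+\frac1{2N}\sum_{j=1}^k\rho^{k-j}y_{u_j}. \tag{8}
$$
*Consequently $N|\Delta_N|\le2M^*+2R^*+Y/2$.*

**Proof.** By (7), $S_k=\rho S_{k-1}+D_k-D_{k-1}+y_{u_k}/(2N)$. Iterate and sum by parts to get (8). Its first two terms are together at most $2\max_{j\le k}|D_j|$ in absolute value. The $u_j$ are distinct and $\sum_j\rho^{2j}\le N$, so the last term is at most $Y/(2\sqrt N)$. □

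In the second use of the construction, the whole forest is known from the start. Let $\mathcal T$ be the $\sigma$-field it generates. Reweighting the surviving particles to remove the bias is a familiar idea (Villemonais, 2014; Cox et al., 2022). We need a version conditional on $\mathcal T$.

**Lemma 3.2.** *Let $N\ge2$ and $\theta_N=(N-\frac12)/(N-1)$. Then*
$$
\mathbb E[2^J\Delta_N|\mathcal T]=\bar Z_N,\qquad \mathbb E[\rho^{-K}\Delta_N|\mathcal T]=\frac1N\sum_{u\text{ leaf of the forest}}\theta_N^{|u|}\,\bar f(X^u_T).
$$

**Proof.** Let $a,b>0$ satisfy $a(N-2)+b=N$, and put $\theta=(a(N-1)+b/2)/N$. Let $W_k$ be the product of a factor $b$ for each void event and a factor $a$ for each other event, up to step $k$. Fix a leaf $u$. Let $\chi_k$ indicate that $u$ or one of its ancestors occupies a slot after step $k$, and let $n_k$ be the generation of that occupant.

If the occupant is not the splitting individual, the next event multiplies $W\chi$ on average by $(a(N-2)+b)/N=1$. If it is, the average factor is $\theta$, and the generation increases by one. Hence $W_k\chi_k\theta^{-n_k}$ is a martingale given $\mathcal T$. As $K$ is bounded given $\mathcal T$, we get $\mathbb E[W_K\chi_K|\mathcal T]=\theta^{|u|}$.

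Multiply by $\bar f(X^u_T)/N$ and sum over the leaves. The choice $(a,b)=(1,2)$ gives $\theta=1$, and the choice $a=b=1/\rho$ gives $\theta=\theta_N$. □

## 4. Quantitative weak propagation of chaos

### 4.1. Comparison with independent trees

**Theorem 4.1.** *Assume* (H1) *and* (H2). *There are a numerical constant $C$ and constants $C_p$, depending only on $p\in(1,\infty)$, such that for all $N\ge1$,*
$$
\sup_{r>0}r\,\mathbb P(|\Delta_N|>r)\le C\|\bar Z_N\|_1,\qquad \|\Delta_N\|_p\le C_p\|\bar Z_N\|_p, \tag{9}
$$
$$
\mathbb E\Delta_N^2\le3\,v_T(\bar f)/N. \tag{10}
$$
*Conversely, for $N\ge2$ and $p'=p/(p-1)$,*
$$
\|\mathbf 1_{G_N}\bar Z_N\|_p\le\exp\big(2^{p'}\gamma_T(1)\big)\,\|\Delta_N\|_p . \tag{11}
$$

**Proof.** By Lemma 2.2(a), $Y\le(2+\sqrt2)[M]^{1/2}$. The inequalities of Doob and Burkholder therefore bound $M^*$ and $Y$ in $\mathbb L^p$ by a multiple of $N\|\bar Z_N\|_p$. They also bound them in weak $\mathbb L^1$ by a multiple of $N\|\bar Z_N\|_1$. In view of Lemma 3.1, it remains for (9) to control $R^*$ by $Y$.

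The inequalities of Burkholder and Stein give
$$
\|R^*\|_p\le C_p\Big\|\Big(\sum_k\ell_k^2\Big)^{1/2}\Big\|_p\le C_p\|Y\|_p .
$$
For the weak bound, let $Y_k^2$ be the sum of the $y_u^2$ read up to step $k$. The martingale with increments $\mathbf 1_{\{Y_{k-1}\le r\}}(\ell_k-\bar\ell_k)$ coincides with $R$ on $\{Y\le r\}$. Each $\ell_k$ comes from a different individual, already read at step $k-1$. Hence $\sum_k\mathbf 1_{\{Y_{k-1}\le r\}}\ell_k^2\le Y^2\wedge r^2$, and
$$
\mathbb P(R^*>r)\le\mathbb P(Y>r)+\frac{\mathbb E[Y^2\wedge r^2]}{r^2}\le\frac3r\sup_{s>0}s\,\mathbb P(Y>s).
$$
This proves (9).

For (10) we may assume $v_T(\bar f)<\infty$. The increment $M_k-M_{k-1}$ is centered given $\mathcal F_{k-1}$ and the $k$th draws. By (7),
$$
-2S_{k-1}\bar\ell_k=\frac{-2S_{k-1}^2+S_{k-1}y_{u_k}}N\le\frac{y_{u_k}^2}8 .
$$
Expand $S_k^2$ and sum over $k$, which is legitimate since $S_k^2\le NY^2$. We obtain
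$$
\mathbb ES_K^2\le\mathbb E[M]+\mathbb E\sum_{k\le K}\Big(\ell_k^2+\frac{y_{u_k}^2}8\Big).
$$
In the last sum a removed individual contributes $y_u^2$, and a splitting one at most $(\frac14+\frac18)y_u^2$. By Lemma 2.2(b),
$$
\mathbb ES_K^2\le\mathbb E[M]+\mathbb EY^2\le3N\,\mathbb E\sum_ud_u^2, \tag{12}
$$
where the last sum is over one tree. This is (10).

Finally, each event is void with conditional probability $1/N$. So on $G_N$,
$$
\mathbb E[2^{p'J}|\mathcal T]\le(1+2^{p'}/N)^{N\gamma_T(1)}\le \exp(2^{p'}\gamma_T(1)).
$$
The first identity of Lemma 3.2 and the conditional Hölder inequality give (11). □

**Remark 4.2.** The proof of (12), like that of (4), uses only the recursion $y_u=d_u+y_{u^-}/2$ and the conditional centering of the $d_u$. It therefore applies to the arrays $d_u\mathbf 1_{\{|u|\le m\}}$ and $d_u\mathbf 1_{\{|u|>m\}}$, with $y$ defined by this recursion and $S_K$ the sum of the $y_u$ over the final occupants.

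### 4.2. Fluctuations

**Proposition 4.3.** *If $\sigma_T(f)<\infty$, then $\sqrt N\Delta_N$ converges in law to $\mathcal N(0,\sigma_T^2(f))$.*

**Proof.** Write $w(t)=\gamma_t(1)$, a continuous nondecreasing function, and let $N\ge2$.

*Step 1: a recursion given the forest.* Fix $t\le T$, and attach a $\mathcal T$-measurable number $F_u$ to each individual alive at $t$. For $b_u\le t$, let $z_u$ be the sum of these numbers over the subtree of $u$. Let $\mathsf S_k$ be the sum of the $z_u$ over the occupants after event $k\le K_t$.

Event $k$ subtracts from $\mathsf S_{k-1}$ the value $\lambda_k$ of $z$ at the removed or discarded individual. Given $\mathcal T$ and the earlier draws, its mean is $\bar\lambda_k=(\mathsf S_{k-1}-z_{u_k}/2)/N$. Therefore
$$
\rho^{-K_t}\sum_{u\in\mathcal A_t}F_u=\sum_{u\text{ alive at }t}F_u-\sum_{k\le K_t}\rho^{-k}(\lambda_k-\bar\lambda_k)+\frac1{2N}\sum_{k\le K_t}\rho^{-k}z_{u_k}, \tag{13}
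$$
where the first sum on the right is over the whole forest.

*Step 2: a law of large numbers.* Suppose that an array $(F_u)$ is computed from each tree by the same measurable rule, and that $\Psi=\sum_u|F_u|$ is integrable. We claim that, in probability,
$$
\sup_{t\le T}|\rho^{-K_t}-w(t)|\to0,\qquad \sup_{t\le T}\Big|\frac1N\sum_{u\in\mathcal A_t}F_u-\frac1{w(t)}\mathbb E\sum_{u\text{ alive at }t}F_u\Big|\to0, \tag{14}
$$
the expectation being for one tree.

The subtrees cut off at different events are disjoint, so $\sum_k\lambda_k^2\le\sum_i\Psi_i^2=o(N^2)$ a.s. Also $|z_{u_k}|\le\max_i\Psi_i=o(N)$. By (6), the last two terms of (13) are thus $o(N)$ in probability. Taking $F=1$ gives $\rho^{-K_t}\to w(t)$, and this is uniform in $t$ by monotonicity. The second convergence follows for each fixed $t$.

For its uniformity we may assume $F\ge0$. If $r\le t$, then
$$
\sum_{\mathcal A_t}F_u\le\sum_{\mathcal A_r}F_u+\sum_{r<b_u\le t}F_u .
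$$
Splitting times have no atoms in $[0,T]$. Hence the limit in (14) is continuous in $t$, and the mean per tree of the last sum is uniformly small when $t-r$ is small. Comparing $t$ with its two neighbours in a fine grid proves (14).

*Step 3: truncated arrays.* Fix $m$. Let $d^m_u=d_u\mathbf 1_{\{|u|\le m\}}$, and define $y^m$ and $S^m_K$ as in Remark 4.2. Apply (13) with $t=T$ and $F=y^m$. Then $z_u$ equals $y^m_u$ plus the sum of $d^m$ over the strict descendants of $u$. Orthogonality gives
$$
\mathbb E\sum_uz_u^2\le(2+m)\,v_T(\bar f)<\infty .
$$
In particular the maximum of $z_u^2$ over the forest is $o(N)$ a.s., and the last term of (13) is bounded in probability.

Put $q_m(t)=\mathbb E\sum_{u\text{ alive at }t}z_u^2$. The sum of the $z_u$ over the individuals of one tree alive at $t$ is $z_\emptyset$, which is centered. Apply (14) to the arrays $z$ and $z^2$. Uniformly in $k\le K$, in probability, $\bar\lambda_k\to0$ and the conditional variance of $\lambda_k$ is $q_m(\tau_k)/w(\tau_k)+o(1)$.

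Consider the martingale which first reveals the $N$ trees, with increments $z_\emptyset/\sqrt N$, and then the draws, with increments $-\mathbf 1_{G_N}\rho^{-k}(\lambda_k-\bar\lambda_k)/\sqrt N$. Since $\rho^{-k}/N=\rho^{-k}-\rho^{-(k-1)}$, the sum of its conditional variances converges in probability to
$$
s_m^2=q_m(0)+\int_0^Tq_m\,dw .
$$
The conditional Lindeberg condition holds, by square integrability for the first $N$ increments and by the bound on $\max z_u^2$ for the others. These are the two hypotheses of the martingale central limit theorem with constant limiting variance (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it). As $\rho^{-K}\to w(T)$, we conclude that $S^m_K/\sqrt N$ converges in law to $\mathcal N(0,s_m^2/w(T)^2)$.

*Step 4: removing the truncation.* Let $\epsilon_m=\mathbb E\sum_{|u|>m}d_u^2$, which tends to $0$. By Remark 4.2, $\mathbb E(S_K-S_K^m)^2\le3N\epsilon_m$.

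Define $q(t)$ like $q_m(t)$, from the full array $d$. Orthogonality gives
$$
q(t)=\mathbb E\Big[\sum_{u\text{ alive at }t}y_u^2+\sum_{b_u>t}d_u^2\Big]\le3\,\mathbb E\sum_ud_u^2 .
$$
Since $\sqrt{q(t)}$ is a seminorm in $d$, it follows that $|\sqrt q-\sqrt{q_m}|\le\sqrt{3\epsilon_m}$. The computation which led to (4) now gives
$$
q(t)=\mathbb E\sum_{\text{leaves}}y_u^2+\tfrac12\mathbb E\sum_{t<e_u\le T}y_u^2=\gamma_T(\bar f^2)+2\int_t^T\gamma_s(U_sg_s^2)\,ds .
$$
Integrating by parts, $s_m^2\to q(0)+\int_0^Tq\,dw=w(T)^2\sigma_T^2(f)$. The proposition follows. □

### 4.3. Proof of Theorem 1.1

(i) Non-explosion was shown in Section 3. The law of large numbers gives $\|\bar Z_N\|_1\to0$, and we apply (9).

(ii) Combine (10) and (5). To obtain (2), apply (10) at time $t\le T$ and note that $v_t(f-\eta_t(f))\le\operatorname{osc}(f)^2v_T(1)$. By Jensen's inequality and the Markov property,
$$
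v_T(1)\le\mathbb Ee^{A_T}+2\,\mathbb E\int_0^TU_s(X_s)e^{2A_T-A_s}ds\le2\,\mathbb Ee^{2A_T}.
$$

(iii) If $\sigma_T(f)<\infty$, use Proposition 4.3 and the uniform integrability provided by (ii). It remains to prove that $\sigma_T(f)<\infty$ whenever $\sqrt N\,\mathbb E|\Delta_N|$ is bounded along a subsequence.

Let $\zeta^i_N$ be the sum of $\theta_N^{|u|}\bar f(X^u_T)$ over the leaves of tree $i$. These variables are i.i.d. in $i$, and $\zeta^i_N\to Z^i_T(\bar f)$ a.s. By Lemma 3.2 and (6), on $G_N$,
$$
\Big|\sum_i\zeta^i_N\Big|\le4^{\gamma_T(1)}N\,\mathbb E\big[|\Delta_N|\,\big|\,\mathcal T\big].
$$
Thus $N^{-1/2}\sum_i\zeta_N^i$ is tight along the subsequence. Let $\phi_N$ be the characteristic function of $\zeta^1_N$. By tightness there is $a>0$ such that $|\phi_N(a/\sqrt N)|^N\ge\frac12$ along the subsequence. Hence
$$
N\,\mathbb E\Big[1-\cos\frac{a(\zeta^1_N-\zeta_N^2)}{\sqrt N}\Big]=N\big(1-|\phi_N(a/\sqrt N)|^2\big)\le\log4 .
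$$
Fatou's lemma shows that $Z^1_T(\bar f)-Z^2_T(\bar f)$ is square integrable, and so is $Z_T(\bar f)$. We conclude by Lemma 2.2(b) and (5).

(iv) If $1<p<p_*$, then (9) and the von Bahr–Esseen inequality give $\|\Delta_N\|_p=O(N^{1/p-1})$. The supremum is therefore at least $1-1/p_*$.

Conversely, suppose that $\mathbb E|\Delta_N|=O(N^{-\alpha})$ with $0<\alpha\le\frac12$, and let $0<\alpha'<\alpha$. Since $\Delta_N$ is bounded, $\|\Delta_N\|_{\alpha/\alpha'}=O(N^{-\alpha'})$. By (11), $N^{\alpha'}\bar Z_N$ is tight. Let $\zeta_1,\zeta_2,\dots$ be independent symmetrizations of $Z_T(\bar f)$. For $C$ large enough, Lévy's inequality gives
$$
\mathbb P\Big(\max_{i\le N}|\zeta_i|>CN^{1-\alpha'}\Big)\le2\,\mathbb P\Big(\Big|\sum_{i\le N}\zeta_i\Big|>CN^{1-\alpha'}\Big)\le\frac12
$$
for all $N$. So $N\,\mathbb P(|\zeta_1|>CN^{1-\alpha'})\le\log2$, and $Z_T(\bar f)\in\mathbb L^p$ for $p<1/(1-\alpha')$. Letting $\alpha'\uparrow\alpha$ yields $\alpha\le1-1/p_*$. □

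### 4.4. Estimates uniform in time

Let $\|\zeta\|_\psi=\inf\{a>0:\mathbb Ee^{\zeta^2/a^2}\le2\}$ be the sub-Gaussian norm.

**Lemma 4.4.** *Assume* (H3). *Start the system at time $s$ from points $x_1,\dots,x_N$ with empirical measure $\mu$. If $s\le t\le s+1$, $|\varphi|\le1$ and $\mu Q_{s,t}\varphi=0$, then $\|\eta^N_t(\varphi)\|_\psi\le C_B/\sqrt N$, where $C_B$ depends only on $B$.*

**Proof.** For any $\varphi$ with $|\varphi|\le1$, run the construction of Section 3 on $[s,t]$. For the $i$th root, put $d=y-Q_{s,t}\varphi(x_i)$. Then (8) holds with the additional term $\rho^kN\mu Q_{s,t}\varphi$. Since $|y_u|\le2B$, for $k\le K$,
$$
|S_k-\rho^kN\mu Q_{s,t}\varphi|\le2\max_{j\le k}|D_j|+B. \tag{15}
$$
Let $L=\lceil\log2B\rceil$. Up to event $LN$, the martingale $D$ has at most $4LN$ elementary increments, each bounded by $4B$. Azuma's maximal inequality gives
$$
\mathbb P\Big(\max_{j\le LN}|D_j|\ge r\Big)\le2\exp\Big(-\frac{r^2}{128LB^2N}\Big).
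$$

Let $4B/N\le\varepsilon\le1$. First take $\varphi=1$. Then $S_k\ge N$ and $\rho^{LN}B\le\frac12$. By (15), the event $\{K\ge LN\}$ forces $\max_{j\le LN}|D_j|\ge N/8$.

Now take the function $\varphi$ of the statement. On $\{K<LN\}$, the inequality $|S_K|>N\varepsilon$ forces $\max_{j\le LN}|D_j|\ge N\varepsilon/8$. Altogether,
$$
\mathbb P(|\eta^N_t(\varphi)|>\varepsilon)\le4\exp\big(-N\varepsilon^2/(2^{13}LB^2)\big).
$$
This bound is trivial for the remaining values of $\varepsilon$, and it implies the lemma. □

**Proof of Theorem 1.2.** We use the telescoping decomposition of Del Moral and Guionnet (2001). Let $n=\lceil t\rceil$ and $t_k=k\wedge t$. Put $\mu_0=\eta_0$ and $\mu_k=\Phi_{t_{k-1},t_k}(\eta^N_{t_{k-1}})$ for $k\ge1$. Then
$$
\eta^N_t(f)-\eta_t(f)=\sum_{k=0}^n\big[\Phi_{t_k,t}(\eta^N_{t_k})(f)-\Phi_{t_k,t}(\mu_k)(f)\big]=\sum_{k=0}^n\frac{\eta^N_{t_k}(\varphi_k)}{\eta^N_{t_k}(H_k)},
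$$
where $H_k=Q_{t_k,t}1$ and
$$
\varphi_k(x)=H_k(x)\big[\Phi_{t_k,t}(\delta_x)(f)-\Phi_{t_k,t}(\mu_k)(f)\big].
$$
We have $\mu_k(\varphi_k)=0$ and $|\varphi_k|\le\beta_{\lfloor t-t_k\rfloor}\sup H_k$.

The number $H_k(x)$ is the product, over $j\ge0$ with $t_k+j<t$, of the factors
$$
\Phi_{t_k,t_k+j}(\delta_x)\big(Q_{t_k+j,(t_k+j+1)\wedge t}1\big).
$$
The $j$th factor is at least $1$ and varies with $x$ by at most $B\beta_j$. So $\sup H_k\le e^{B\beta}\inf H_k$.

Apply Lemma 4.4 conditionally on the configuration at time $t_{k-1}$, or Hoeffding's inequality if $k=0$. The $k$th term has sub-Gaussian norm at most $C_Be^{B\beta}\beta_{\lfloor t-t_k\rfloor}/\sqrt N$, after enlarging $C_B$ if necessary. These norms sum to at most $2C_B\beta e^{B\beta}/\sqrt N$, and Markov's inequality ends the proof. □

## 5. Examples of fitness functions

### 5.1. Two types without mutation

This example shows that (1) cannot be improved. Let $N\ge2$, $1\le\Gamma\le N$ and $E=\{0,1\}$, and let $X$ be constant in time. Take $\eta_0(\{1\})=1/N$, $U(0)=0$ and $U(1)=\kappa$, where $e^{\kappa T}=\Gamma N$. Then $\gamma_T(1)=\Gamma+1-1/N$.

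For $f=\mathbf 1_{\{0\}}$, the number $m=\eta_T(f)$ satisfies $m\le\frac12$ and $m\gamma_T(1)\le1$. Also $g_s(1)=-me^{\kappa(T-s)}$ and $\kappa T\le2\log N\le N$. Hence
$$
\gamma_T(1)^2\sigma_T^2(f)\le\gamma_T(1)+2N\int_0^T\kappa e^{-\kappa s}\Big(1+\frac{e^{\kappa s}}N\Big)ds\le6N .
$$
With probability at least $\frac14$ all the particles start at $0$, and then $\Delta_N\ge\frac12$. Thus
$$
\mathbb E|\Delta_N|\ge\frac18\ge\frac{\gamma_T(1)\sigma_T(f)}{20\sqrt N},
$$
while $\gamma_T(1)$ can be as large as we wish.

### 5.2. Singular fitness on a compact manifold

Let $X$ be Brownian motion on a compact connected Riemannian manifold of dimension $n$. Assume that $\sup_t\|U_t\|_{\mathbb L^q(\mathrm{vol})}<\infty$ for some $q>\max(1,n/2)$. For $n=3$ this allows finitely many, possibly moving, Coulomb singularities. We check (H3) and (H4) by standard arguments (cf. Simon, 1982).

The heat kernel at time $r\le1$ is at most $Cr^{-n/2}$, so
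$$
\mathbb E_{s,x}\int_s^{s+\delta}U_r(X_r)dr\le C'\int_0^\delta r^{-n/(2q)}dr,
$$
which tends to $0$ with $\delta$. Khas'minskii's lemma says that if the supremum over $(s,x)$ of such a mean is $a<1$, then the corresponding exponential moment is at most $1/(1-a)$. Applying it to $2U$ and iterating, we bound $\mathbb E_{s,x}\exp(2\int_s^{s+1}U_r(X_r)dr)$ uniformly. This gives (H3).

By the Cauchy–Schwarz inequality, the operators $Q_{s,s+1/2}$ are uniformly bounded from $\mathbb L^2$ to the bounded functions. Their adjoints have the same form, with $U$ reversed in time, so they are also uniformly bounded from $\mathbb L^1$ to $\mathbb L^2$. Together with the positivity of the heat kernel, this yields
$$
c_1\,\mathrm{vol}\le Q_{s,s+1}(x,\cdot)\le c_2\,\mathrm{vol}.
$$

Now $\Phi_{s,s+m}(\mu)$ is the image of a probability measure by $m$ Markov kernels which do not depend on $\mu$. The $j$th one is proportional to $Q_{s+j-1,s+j}(x,dy)\,Q_{s+j,s+m}1(y)$, and it dominates $c_1/c_2$ times a fixed probability measure. Hence $\beta_m\le(1-c_1/c_2)^m$, and Theorem 1.2 applies.

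### 5.3. Quadratic fitness

Let $X$ be real Brownian motion started at $0$, let $U(x)=x^2/2$ and $f=\mathbf 1_{[-1,1]}$. The Feynman–Kac formula is finite exactly for $T<\pi/2$.

**Proposition 5.1.** *For $0<T<\pi/2$, the rate $N^{-1/2}$ holds if and only if $T<\arccos\frac13$. For $\arccos\frac13\le T<\pi/2$, the exponent in Theorem 1.1*(iv) *is $1-\tan^2(T/2)$.*

**Proof.** With $r=T-s$, Mehler's formula gives
$$
H_s(x):=Q_{s,T}1(x)=\frac{e^{x^2\tan(r)/2}}{\sqrt{\cos r}},\qquad \Phi_{s,T}(\delta_x)=\mathcal N\Big(\frac x{\cos r},\tan r\Big),\qquad\eta_s=\mathcal N(0,\tan s).
$$
The maximum of $\tan s\tan(T-s)$ over $[0,T]$ is $\tan^2(T/2)$. Let $1\le p\le2$. If $p\tan^2(T/2)<1$, then $\gamma_s(UH_s^p)$ is bounded in $s$, and $Z_T(\bar f)\in\mathbb L^p$ by Lemma 2.2(c).

Conversely, suppose that $Z_T(\bar f)\in\mathbb L^p$, and take $s=T/2$. Conditioning on the history of the tree up to time $s$ shows that $Z_s(g_s)\in\mathbb L^p$. As $|x|\to\infty$ we have $g_s(x)/H_s(x)\to-\eta_T(f)<0$. So $H_s\le C-C'g_s$ for some positive constants.

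Since $2\tan^2(s/2)<1$, Lemma 2.2(b) at horizon $s$ gives $Z_s(1)\in\mathbb L^2$. Therefore $Z_s(H_s)\in\mathbb L^p$, and
$$
\gamma_s(H_s^p)=\mathbb EZ_s(H_s^p)\le\mathbb EZ_s(H_s)^p<\infty .
$$
This forces $p\tan^2(T/2)<1$. It remains to note that $2\tan^2(T/2)<1$ means $T<\arccos\frac13$. □

For comparison, the weights $e^{A_T}$ of independent paths have finite variance only for $T<\pi/(2\sqrt2)\approx1.11$, whereas $\arccos\frac13\approx1.23$. Selection thus strictly enlarges the range of times on which the Monte Carlo rate holds.

### 5.4. Inverse square fitness

Let $X$ be Brownian motion in $\mathbb R^n$, $n\ge3$, started at $x_0\ne0$. Let $U(x)=c/|x|^2$ for $x\neq0$ and $U(0)=0$, where $0<c\le(n-2)^2/8$. Let $f$ be the indicator of the unit ball.

**Proposition 5.2.** *For every $T>0$ we have $\Delta_N\to0$ in probability. The rate $N^{-1/2}$ holds if and only if $c<(n-2)^2/9$.*

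**Proof.** Let $a\in(0,\frac{n-2}2]$ solve $a(n-2-a)=2c$, and let $\mathcal R$ be a Bessel process of dimension $n-2a\ge2$. The absolute continuity relation between Bessel laws (Revuz and Yor, 1999, Chapter XI) gives, for radial $\varphi$,
$$
Q_{s,s+r}\varphi(x)=|x|^{-a}\,\mathbb E_{|x|}[\mathcal R_r^a\,\varphi(\mathcal R_r)].
$$
Hence $\gamma_T(1)<\infty$, and $|g_s(x)|\le C(1+|x|^{-a})$ for $s\le T$.

As $x\to0$, the quantity $|x|^ag_s(x)$ tends to $\mathbb E_0[\mathcal R_{T-s}^a\bar f(\mathcal R_{T-s})]$. By scaling, this limit is positive for all $s<T$ close enough to $T$, because $\bar f$ is a positive constant near the origin.

Started from $|x_0|$, the variable $\mathcal R_s$ has a density at most $Cr^{n-2a-1}$ on $(0,|x_0|/2]$, uniformly in $s\le T$. For each $s>0$ this density is of that exact order as $r\to0$. Since
$$
\gamma_s(Ug_s^2)=c\,|x_0|^{-a}\,\mathbb E_{|x_0|}[\mathcal R_s^{a-2}g_s(\mathcal R_s)^2],
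$$
the variance $\sigma_T^2(f)$ is finite if and only if $\int_0^1r^{n-3-3a}dr<\infty$. This means $a<(n-2)/3$, that is, $c<(n-2)^2/9$. Theorem 1.1 completes the proof. □
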